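# Robust Mallows-type model averaging with optimal excess prediction error

Claude

*Autonomous unpublished manuscript*

SUMMARY: Wang, You, Zhu and Zou (2024) showed that a Mallows-type average of a fixed number of fixed-dimensional generalized M (GM) estimators asymptotically minimizes the final prediction error. That error is dominated by noise which no estimator can remove. We study the stricter requirement that the *excess* error be minimized, and show that their Huber-loss criterion can miss it by an arbitrarily large factor. We then construct a criterion that satisfies a finite-sample oracle inequality. We assume convex Lipschitz losses, independent errors with Lipschitz densities, and conditions on curvature, observation weights and model bias, but no error moments. The candidates may differ in covariates, loss and leverage weights, and adversarial observations may be added if their leverage is downweighted. With $M$ candidates, it suffices that the leverage of the regular observations be $o\{1/\log(nM)\}$, which permits dimensions close to $n$. Excess-error optimality follows when the oracle excess error is at least of the order of the largest dimension and dominates a complexity term and a contamination term. For nested candidates, further regularity and rate conditions remove the comparison with the largest dimension. If the leverage does not vanish, no weighting rule is optimal in general.

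KEY WORDS: Excess prediction error; GM-estimator; Leverage; Mallows-type criterion; Model averaging; Oracle inequality.

## 1 Introduction

Frequentist model averaging combines fitted models with weights chosen from the data. For least squares, the Mallows criterion of Hansen (2007) is well understood. Peng et al. (2025) studied when it attains the best nested average, and Peng (2026) proved sharp oracle inequalities for affine estimators under sub-Gaussian errors. These results concern the estimation error itself. Their proofs use the linearity of the candidates, which also makes the candidates vulnerable to outliers.

Robust model selection replaces the squared loss by one with a bounded derivative (Ronchetti and Staudte, 1994; Burman and Nolan, 1995). Lu and Su (2015) developed model averaging for quantile regression. Wang et al. (2024), hereafter WYZZ, proposed a Mallows-type average of GM-estimators, which resist outlying covariates as well as outlying responses. Their Theorem 3 states that the final prediction error (FPE) of the selected average, divided by the smallest FPE, tends to one. They left diverging dimensions and diverging numbers of models open. You et al. (in press) obtained FPE optimality in diverging dimension with jackknife weights.

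The FPE contains an irreducible term of order $n$. If some candidate is consistent, every consistent average therefore has FPE ratio tending to one. Yu, Zhang and Liang (2024) removed the irreducible term for cross-validation with general losses. Already for a fixed number of models, they require the risk at the pseudo-true parameters to dominate both $\sqrt n$ and $n$ times the estimation error, so that bias dominates variance. Yu, Li and Zhang (2026) gave nonasymptotic bounds for averages of Lasso-penalized M-estimators with smooth fitting losses.

The purpose of this article is to obtain optimality for the excess FPE of GM averaging, including the case where bias and variance are comparable. Under the assumptions of Section 2, which include conditions on model bias and on the observation weights, we prove the following.

- The FPE has a finite-sample expansion, uniform over the simplex, whose error is small *relative* to the excess FPE and the average dimension, up to explicit complexity and contamination terms. This yields a feasible criterion and an oracle inequality (Theorems 1 and 2).
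- The criterion is excess-error optimal when leverage times $\log(nM)$ vanishes, the contamination is limited, and the oracle error is large enough (Theorem 3). For nested candidates, under additional conditions, the largest dimension may far exceed the oracle error (Theorem 4).
- The Huber-loss criterion of WYZZ is not excess-error optimal (Theorem 5), and vanishing leverage cannot be dispensed with (Theorem 6).

The main difficulty is to linearize a nonsmooth GM-estimator in nearly $n$ dimensions. The expansion of Mammen (1989), which is designed for linear contrasts, needs leverage $o\{n^{-1/3}(\log n)^{-2/3}\}$. We need only an expansion in a Huber-type prediction error. We obtain it by splitting the loss remainder into a part with small variance and a nonnegative part, and keeping only a small multiple of the latter. The convexity step follows Pollard (1991), the contraction step follows Ledoux and Talagrand (1991), and the use of offsets follows Liang et al. (2015).

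Section 2 gives the framework, Section 3 the criterion, and Section 4 its asymptotic properties. Section 5 concludes. All proofs are in the Supplementary Materials that follow it.

## 2 Model framework and model averaging estimator

There are $n$ regular observations
$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,$$
with fixed covariates. Random covariates independent of the errors are handled by conditioning. The sample also contains $s\ge0$ contaminating observations, indexed by $i>n$. Their covariates and responses are arbitrary and may depend on the regular data. The analyst does not know which observations these are. We write $\sum_i$ for a sum over the regular observations and $\sum_i^+$ for a sum over all of them. Vectors in $\mathbb R^n$ refer to the regular observations.

Candidate $m\in\{1,\dots,M\}$ has covariates $x_{im}\in\mathbb R^{k_m}$, a loss $\rho_m$, and observation weights $h_{im}\in(0,1]$, which are nonrandom for $i\le n$. Its GM-estimator is any
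$$\widehat\Theta_m\in\arg\min_\Theta\ {\textstyle\sum_i^+}h_{im}\rho_m(y_i-x_{im}^T\Theta).$$
Let $X_m$ be its regular design matrix and $\mathcal V_m$ the column space of $X_m$. For $w$ in the unit simplex $\mathcal W$, put
$$\widehat\mu_i(w)=\sum_mw_mx_{im}^T\widehat\Theta_m,\qquad \widehat\varepsilon_i(w)=y_i-\widehat\mu_i(w),\qquad k(w)=\sum_mw_mk_m .$$
Also put $\widehat\varepsilon_{im}=y_i-x_{im}^T\widehat\Theta_m$ and $\bar k=\max_mk_m$.

Predictions are evaluated with a loss $\rho=\rho_0$ and weights $h_i\in(0,1]$, nonrandom for $i\le n$. WYZZ take $\rho_m=\rho$ and $h_i=h_{iM}$. Let $\psi_m$ be the right derivative of $\rho_m$, and let
$$R_{im}(u)=\mathrm E\{\rho_m(\varepsilon_i-u)-\rho_m(\varepsilon_i)\},\qquad R_i=R_{i0},\qquad \psi=\psi_0 .$$
The excess FPE is
$$L_n(w)=\mathcal L\{\widehat\mu(w)-\mu\},\qquad \mathcal L(v)=\sum_ih_iR_i(v_i).$$
When $\mathrm E\rho(\varepsilon_i)<\infty$, the FPE of WYZZ is $\mathrm{FPE}_n(w)=\sum_ih_i\mathrm E\rho(\varepsilon_i)+L_n(w)$. The excess is finite without this condition.

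The bias $b_m$ of candidate $m$ is a minimizer of $\sum_ih_{im}R_{im}(b_i)$ over $b\in\mathcal V_m-\mu$. Put $b(w)=\sum_mw_mb_m$.

Let $H_\tau(u)=\int_0^{|u|}\min(z,\tau)\,dz$ and $H=H_1$. Define
$$\langle u,v\rangle=\sum_ih_iu_iv_i,\qquad \|v\|^2=\langle v,v\rangle,\qquad N(v)=\sum_ih_iH(v_i).$$
Define $\langle\cdot,\cdot\rangle_m$, $\|\cdot\|_m$ and $N_m$ in the same way with $h_{im}$. The Euclidean norm is $|\cdot|$. Fix constants $B\ge1$ and $c_0>0$.

ASSUMPTION 1: The losses $\rho_0,\dots,\rho_M$ are convex and 1-Lipschitz, and tend to infinity at $\pm\infty$. The errors are independent, with $B$-Lipschitz densities $f_i$, and $\mathrm E\psi(\varepsilon_i)=0$. For $0\le m\le M$, $R_{im}''\ge c_0$ on $[-B-1,B+1]$.

ASSUMPTION 2: Each $S_m=\sum_ih_{im}x_{im}x_{im}^T$ is nonsingular. With $\ell_{im}=x_{im}^TS_m^{-1}x_{im}$, there is a nonrandom $\ell$ such that
$$h_i\le Bh_{im}\ \text{ and }\ \ell_{im}\le\ell\quad(i\le n),\qquad\qquad h_{im}\ell_{im}\le\ell\quad(i>n).$$
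If $s>0$, the $M$th model contains the covariates of all the others and $h_i=h_{iM}$ for all $i$.

ASSUMPTION 3:

1. For each $m$ and $v\in\mathcal V_m$, $N_m(v)\le B\sum_{i\in I_m}h_{im}H(v_i)$, where $I_m=\{i\le n:|b_{im}|\le B\}$.
2. For each $w\in\mathcal W$, $\|b(w)\|^2\le BN\{b(w)\}$.

The errors need not be identically distributed. Contaminating observations may have arbitrarily large $\ell_{im}$, provided that they are downweighted accordingly. Assumption 3 holds when the biases are uniformly bounded, the condition used in Section 3.3 of WYZZ. Section 4.2 gives an example with unbounded covariates.

Throughout, $c$ and $C$ denote positive constants depending only on $B$ and $c_0$. In asymptotic statements, $B$ and $c_0$ are fixed and all else may depend on $n$.

## 3 Weight selection criterion

### 3.1 The uniform expansion of final prediction error

For $t\ge\log(eM)$, define
$$\delta(t)^2=\ell\{t+\min(\bar k,\log n)\},\qquad r(t)=t+\min_{T\ge0}\Big[\#\{m:\|b_m\|^2>T\}+\sqrt{tT}\Big].$$
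The index $r(t)$ measures the complexity of the set of biases. It is at most $t+\min\{M,\sqrt t\max_m\|b_m\|\}$. Put
$$A_m=\sum_ih_{im}R_{im}''(b_{im})x_{im}x_{im}^T,\qquad q_{im}=h_ih_{im}x_{im}^TA_m^{-1}x_{im},$$
$$p_m=\sum_iq_{im}\,\mathrm E\{\psi_m(\varepsilon_i-b_{im})\psi(\varepsilon_i)\}.$$

THEOREM 1: *Suppose that Assumptions 1–3 hold. There is $\eta_0>0$, depending only on $B$ and $c_0$, with the following property. Let $t\ge\log(eM)$ and*
$$\max\{\delta(t)^{1/5},(s\ell)^{1/2}\}\le\eta\le\eta_0,\qquad \Delta=r(t)/\eta+s^2\ell/\eta^2 .$$
*There is a random variable $Z_n$, free of $w$, such that with probability at least $1-Ce^{-t}$, for all $w\in\mathcal W$,*
$$\Big|{\textstyle\sum_i^+}h_i\rho\{\widehat\varepsilon_i(w)\}+\sum_mw_mp_m-Z_n-L_n(w)\Big|\le C\big[\eta\{L_n(w)+k(w)\}+\Delta\big].\tag{1}$$

*Proof.* See Section S2.

### 3.2 A robust Mallows-type criterion of weight choice

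The quantity $p_m$ is a trace penalty of the kind introduced by Takeuchi (1976), and is close to the penalty in equation (9) of WYZZ. They approximate that penalty by a multiple of $k_m$, averaging over observations. This step is harmful when observation weights and leverages are related, as they are by construction in GM-estimation. We estimate the trace itself.

For a bandwidth $g>0$, let
$$\widetilde\psi_m(u)=\frac{\rho_m(u+g)-\rho_m(u-g)}{2g},\qquad K_m(u)=\frac{\widetilde\psi_m(u+g)-\widetilde\psi_m(u-g)}{2g}.$$
In the manner of Powell (1991), put
$$\widehat A_m={\textstyle\sum_i^+}h_{im}\{K_m(\widehat\varepsilon_{im})+g\}x_{im}x_{im}^T,\qquad \widehat q_{im}=h_ih_{im}x_{im}^T\widehat A_m^{-1}x_{im}.$$
Our criterion is
$$\widehat C_n(w)={\textstyle\sum_i^+}h_i\rho\{\widehat\varepsilon_i(w)\}+\sum_mw_m\widehat p_m(w),\qquad \widehat p_m(w)={\textstyle\sum_i^+}\widehat q_{im}\widetilde\psi_m(\widehat\varepsilon_{im})\widetilde\psi_0\{\widehat\varepsilon_i(w)\}.$$
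For $\gamma\ge0$, let $\widehat w$ be a global minimizer of $\widehat C_n(w)+\gamma k(w)$ over $\mathcal W$. The last term is a slight overpenalization, a familiar device in model selection.

THEOREM 2: *Under the conditions of Theorem 1, suppose also that $\ell^{1/8}\le g\le\eta$. With probability at least $1-Ce^{-t}$, the bound (1) holds with $\widehat p_m(w)$ in place of $p_m$, and*
$$(1-C\eta)L_n(\widehat w)\le\inf_{w\in\mathcal W}\big\{(1+C\eta)L_n(w)+(\gamma+C\eta)k(w)\big\}+(C\eta-\gamma)_+\bar k+2C\Delta .\tag{2}$$

*Proof.* See Section S3.

When $\gamma\ge C\eta$, the term in $\bar k$ vanishes and only the average dimension of the comparator remains.

### 3.3 Examples

For absolute loss, $R_{im}''=2f_i$. For Huber's function $H_\tau/\tau$, $R_{im}''(u)=\tau^{-1}\mathrm P(|\varepsilon_i-u|\le\tau)$. Assumption 1 therefore holds for these losses, and for any fixed finite collection of them, under normal or Cauchy errors. The candidate list may contain the same model several times with different losses or weight functions. The average then also selects the degree of robustness.

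## 4 Asymptotic properties of the proposed estimator

Write $\delta_n=\delta\{\log(eM)\}$ and $r_n=r\{\log(eM)\}$.

### 4.1 Asymptotic optimality of model averaging estimator

THEOREM 3: *Suppose that Assumptions 1–3 hold, $\delta_n\to0$, $s\ell\to0$, $\ell^{1/8}\le g\to0$ and $\gamma\to0$.*

*(a) Let $\xi_n$ be nonrandom with $\mathrm P\{\inf_wL_n(w)\ge\xi_n\}\to1$. If $\bar k=O(\xi_n)$ and $r_n+s^2\ell=o(\xi_n)$, then*
$$\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)}=1+o_p(1).\tag{3}$$

*(b) If $\sum_ih_i\mathrm E\rho(\varepsilon_i)$ is finite and at least a fixed positive multiple of $n$, and $\max_m\|b_m\|^2=O(n)$, then $\mathrm{FPE}_n(\widehat w)/\inf_w\mathrm{FPE}_n(w)=1+o_p(1)$.*

*Proof.* See Section S3.

REMARK 1: If $\ell\asymp\bar k/n$, then $\delta_n\to0$ whenever $\bar k\log(nM)=o(n)$. Part (b) thus gives the conclusion of WYZZ, for our criterion, with diverging dimensions and numbers of models. For $\rho\ge0$, conclusion (3) implies that conclusion. When $M$ is fixed and $s=0$, part (a) asks of the oracle error only that it diverge and be at least of order $\bar k$. In particular, it may be much smaller than $\sqrt n$.

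### 4.2 Nested candidate models

Let $\xi_n^*=\min_m\{\mathrm{dist}(\mu,\mathcal V_m)^2+k_m\}$, where the distance is Euclidean.

ASSUMPTION 4:

1. $\mathcal V_1\subseteq\dots\subseteq\mathcal V_M$, and $h_i,h_{im}\ge1/B$ for $i\le n$.
2. $\mathrm E\psi_m(\varepsilon_i)=0$ for all $m$, and $\int f_i'^2/f_i\le B$.
3. $\|v\|^2\le BN(v)$ for all $v\in\mathcal V_M$ with $N(v)\le k_M+\xi_n^*$.

By inequality (S5) below, the last condition holds if $\ell(k_M+\xi_n^*)=O(1)$.

THEOREM 4: *Suppose that Assumptions 1–4 hold, and that some sequence $\eta_n$ satisfies*
$$\eta_n\log(2k_M)\to0,\quad \delta_n=o(\eta_n^5),\quad \ell^{1/8}\le g\le\eta_n,\quad s\ell\le\eta_n^2,\quad \frac{r_n}{\eta_n}+\frac{s^2\ell}{\eta_n^2}=o(\xi_n^*).$$
*If $\gamma\to0$ and $\gamma/\eta_n\to\infty$, then (3) holds. Moreover, $c\,\xi_n^*\le\inf_wL_n(w)\le C\xi_n^*$ with probability tending to one.*

*Proof.* See Section S4.

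REMARK 2: Consider a design like that of Hansen (2007). The regular covariates $x_{ij}$ are independent standard normal, and $\mu_i=\sum_{j\ge1}\theta_jx_{ij}$ with $|\theta_j|\asymp j^{-\alpha-1/2}$ for some $\alpha>0$. The errors are normal or Cauchy. Fit every nested model of dimension at most $\bar k\le n(\log n)^{-22}$ with a fixed finite collection of the losses in Section 3.3.

Give each observation the weight $\min\{1,4(\bar k+\log n)/|x_{iM}|^2\}$, and take $g=(\log n)^{-2}$ and $\gamma=(\log n)^{-1}$. Then (3) holds provided that
$$s\ell(\log n)^4\le1,\qquad s^2\ell(\log n)^4=o\{n^{1/(2\alpha+1)}\},\qquad\text{where }\ \ell=8(\bar k+\log n)/n .$$
For sufficiently large $\bar k$, the oracle error has order $n^{1/(2\alpha+1)}$, so bias and variance are balanced. Section S4 verifies these claims.

### 4.3 Two negative results

The next result concerns the estimator MA$_H$ of WYZZ, with the leverage weights used in their numerical work. It does not contradict their theorem, which concerns the total FPE.

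THEOREM 5: *For every $\Lambda>1$ there is a sequence of problems with two nested candidates, standard normal errors and $s=0$ in which $\widehat w$, tuned as in Theorem 4, satisfies (3), while the weight vector $\widetilde w$ of* MA$_H$ *satisfies*
$$L_n(\widetilde w)/\inf_wL_n(w)\to\kappa\quad\text{in probability, for some }\kappa>\Lambda .$$

THEOREM 6: *Fix an odd $q\ge3$, and use absolute loss, unit weights and $s=0$. There are $c_q>0$ and two candidate models with $\ell=1/q$ such that every data-based weight vector $\widetilde w$ satisfies*
$$\liminf_{n\to\infty,\ q\mid n}\ \sup\ \mathrm P\Big\{\mathrm{FPE}_n(\widetilde w)>(1+c_q)\inf_w\mathrm{FPE}_n(w)\Big\}\ge\tfrac12 .$$
*The supremum is over two error distributions and all $\mu\in[-1,1]^n$, for which Assumptions 1–3 hold with fixed constants.*

*Proofs.* See Section S5.

Thus, when $M$ grows at most polynomially, the leverage condition of Theorem 3(b) can be weakened by at most a factor $\log n$.

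## 5 Concluding remarks

Under the conditions above, a Mallows-type average of GM-estimators attains the excess error of the best average once the trace penalty is estimated without averaging over observations.

Several limitations remain. The squared loss is excluded, and we do not claim that our assumptions are weaker than those of WYZZ in every respect. Inequality (2) has leading constant $1+O(\eta)$, whereas that of Peng (2026) for affine estimators has constant one. The exponents in our rate conditions have not been optimized, and we do not prove that the conditions on $r_n$ and $s$ are necessary. The criterion need not be convex, and its numerical performance has not been studied here.

## Supplementary Materials

### S1 Preliminary lemmas

Fix $t$ and $\eta$ as in Theorem 1, and write $\delta=\delta(t)\le\eta^5$ and $r=r(t)$. Put
$$d_m=k_m+t/\eta^2+s^2\ell/\eta^3,\qquad d(w)=\sum_mw_md_m,\qquad t_m=t+\log k_m .$$
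Then $\eta d(w)\le\eta k(w)+\Delta$.

We write $\|Y\|_{L^p}$ for moment norms, and $|\cdot|_F$, $|\cdot|_{op}$, $|\cdot|_*$ for the Frobenius, operator and nuclear norms. "With high probability" means with probability at least $1-Ce^{-t}$. By Markov's inequality, a bound $\|Y\|_{L^t}\le a$ gives $\mathrm P(|Y|>e^3a)\le e^{-3t}$. Hence up to $M^2$ such bounds hold simultaneously with high probability.

Since $R_{im}''(u)=\int f_i(u+z)\,d\psi_m(z)$, this function is bounded by $C$ and is $C$-Lipschitz. In particular,
$$c_0N(v)\le\mathcal L(v)\le C\|v\|^2 .$$
We also use $H(u+v)\le2H(u)+2H(v)$ and $\sum_ih_{im}\ell_{im}=k_m$.

Below, $\zeta$ is a vector of independent centred variables with $|\zeta_i|\le C$ and variances at most $\sigma^2$. For a nonrandom matrix $\Gamma$ with columns $\Gamma_i$, and $p\ge1$,
$$\big\||\Gamma\zeta|\big\|_{L^p}\le C(|\Gamma|_F+\sqrt p\,|\Gamma|_{op}),\tag{S1}$$
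$$\big\||\Gamma\zeta|\big\|_{L^p}\le C\{\sigma(|\Gamma|_F+\sqrt p\,|\Gamma|_{op})+p\max_i|\Gamma_i|\}.\tag{S2}$$
The first bound is the moment form of Talagrand's concentration inequality for convex Lipschitz functions (Boucheron et al., 2013). The second is the moment form of Talagrand's inequality for empirical processes (Klein and Rio, 2005).

LEMMA 1:

*(a) If $\sum_ih_{im}H_\tau(v_i)\le D$ for all $v$ in a set $\mathcal T\subset\mathcal V_m$, then*
$$\Big\|\sup_{v\in\mathcal T}|\langle\zeta,v\rangle_m|\Big\|_{L^{t_m}}\le C\{(\sigma+\delta)\sqrt{d_mD}+\delta D/\tau\}.$$
*The same bound holds for $\langle\zeta,v\rangle$.*

*(b) If $\|\Gamma v\|\le C|v|$ for all $v$, there is a variable $Y$ with $\|Y\|_{L^{2t}}\le C$ such that, for all $w$,*
$$|\langle\Gamma\zeta,b(w)\rangle|\le Y\{\sqrt r\,\|b(w)\|+r\}.$$

*(c) Let $(\zeta_i,\zeta_i')$ be independent pairs of centred variables bounded by $C$. If $\Gamma$ has rank at most $k$ and $|\Gamma|_{op}\le C$, then*
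$$\|\zeta^T\Gamma\zeta'-\mathrm E\zeta^T\Gamma\zeta'\|_{L^t}\le C(\sqrt{kt}+t).$$

*Proof.* (a) Let $P=X_mS_m^{-1}X_m^T\mathrm{diag}(h_{im})$, so that $\langle\zeta,v\rangle_m=\langle P\zeta,v\rangle_m$ on $\mathcal V_m$. Separating the coordinates with $|v_i|\le\tau$ from the rest gives
$$|\langle\zeta,v\rangle_m|\le\|P\zeta\|_m\sqrt{2D}+2|P\zeta|_\infty D/\tau .$$
The matrix $S_m^{-1/2}X_m^T\mathrm{diag}(h_{im})$ has Frobenius norm at most $\sqrt{k_m}$, operator norm at most one, and columns of norm at most $\sqrt\ell$. By (S2), $\|P\zeta\|_m$ has $L^{t_m}$ norm at most $C(\sigma+\delta)\sqrt{d_m}$.

The rows of $P$ have norm at most $\sqrt\ell$. Applying (S1) to each row, with $p=t_m+\log n$, bounds the $L^{t_m}$ norm of $|P\zeta|_\infty$ by $C\{\ell(t_m+\log n)\}^{1/2}$. Using $|P\zeta|_\infty\le\sqrt\ell\,\|P\zeta\|_m$ and (S1) instead gives $C\{\ell(t_m+k_m)\}^{1/2}$. The smaller bound is at most $C\delta$. For the last assertion, replace $\zeta_i$ by $(h_i/h_{im})\zeta_i$.

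(b) Let $T$ attain the minimum in $r$. Let $P$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto the span of those $b_m$ with $\|b_m\|^2>T$. Take
$$Y=r^{-1/2}\|P\Gamma\zeta\|+r^{-1}\max_{m:\|b_m\|^2\le T}|\langle\Gamma\zeta,(I-P)b_m\rangle| .$$
The claimed inequality is immediate, and (S1) with $t\ge\log M$ gives the moment bound.

(c) The diagonal terms are covered by (S1) with a single row. For the others we use decoupling, as in Rudelson and Vershynin (2013). Their sum is four times the average, over all subsets $I$, of $\sum_{i\in I,j\notin I}\Gamma_{ij}\zeta_i\zeta_j'$. For fixed $I$ the two groups of variables are independent. Applying (S1) to each group in turn gives $C\sqrt t(\sqrt k+\sqrt t)$. ∎

LEMMA 2: *Let $\varphi_i$ be a random function determined by $\varepsilon_i$, with $\varphi_i(0)=0$ and Lipschitz constant $\kappa_i=\kappa_i(\varepsilon_i)\le C$. Put $Z(z)=\sum_ih_i\{\varphi_i(z_i)-\mathrm E\varphi_i(z_i)\}$. Let $\zeta_i=\omega_i\kappa_i$, with independent random signs $\omega_i$. For a bounded nonrandom set $\mathcal T\subset\mathbb R^n\times\mathbb R$ and $p\ge1$,*
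$$\Big\|\sup_{(z,a)\in\mathcal T}\{\pm Z(z)-2a\}_+\Big\|_{L^p}\le2\Big\|\sup_{(z,a)\in\mathcal T}\{\langle\zeta,z\rangle-a\}_+\Big\|_{L^p}.$$
*The same holds with the weights $h_{im}$.*

*Proof.* By symmetrization, the left side is at most twice the norm of $\sup\{\sum_i\omega_ih_i\varphi_i(z_i)-a\}_+$. Condition on the errors and replace $\varphi_i(z_i)$ by $\kappa_iz_i$, one coordinate at a time.

To justify one replacement, consider a bounded set of real pairs $(y,z)$ and a $\kappa$-Lipschitz function $\varphi$ with $\varphi(0)=0$. Let $D_\pm=\sup(y\pm\kappa z)$. For any two pairs, the numbers $y+\varphi(z)$ and $y'-\varphi(z')$ have maximum at most $\max(D_+,D_-)$ and sum at most $D_++D_-$. By weak majorization, the replacement cannot decrease the expectation of a convex increasing function of the supremum. ∎

**Splitting the loss.** Given a loss $\rho_m$, shifts $b_i$ and $\tau\in(0,1/2]$, put $\epsilon_i=\varepsilon_i-b_i$. Let $[z]_\tau$ be $z$ clipped to $[-\tau,\tau]$. Then
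$$\rho_m(\epsilon_i-u)-\rho_m(\epsilon_i)=-u\psi_m(\epsilon_i)+\varphi_{1i}(u)+\varphi_{2i}(u),\tag{S3}$$
where
$$\varphi_{1i}(u)=\int_0^u\{\psi_m(\epsilon_i)-\psi_m(\epsilon_i-[z]_\tau)\}\,dz,\qquad \varphi_{2i}(u)=\int_0^u\{\psi_m(\epsilon_i-[z]_\tau)-\psi_m(\epsilon_i-z)\}\,dz .$$

The function $\varphi_{1i}$ has Lipschitz constant $\kappa_i=\psi_m(\epsilon_i+\tau)-\psi_m(\epsilon_i-\tau)$, and $\mathrm E\kappa_i^2\le2\mathrm E\kappa_i\le C\tau$. The function $\varphi_{2i}$ is nonnegative and 2-Lipschitz. It vanishes on $[-\tau,\tau]$ and is nondecreasing in $|u|$ on each half-line.

Write $\bar\varphi_{ji}=\mathrm E\varphi_{ji}$, and let $Z_1,Z_2$ be the corresponding centred sums of Lemma 2.

**Linearization.** Put
$$a_{im}=R_{im}''(b_{im}),\qquad \chi_{im}=\psi_m(\varepsilon_i-b_{im})-\mathrm E\psi_m(\varepsilon_i-b_{im}),\qquad \Pi_m=X_mA_m^{-1}X_m^T\mathrm{diag}(h_{im}).$$
Define
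$$\bar v_m=\Pi_m\chi_m,\qquad \widehat v_m=X_m\widehat\Theta_m-\mu-b_m,\qquad u_m=\widehat v_m-\bar v_m .$$
Assumption 3(1), applied to small multiples of $v$, gives $cS_m\preceq A_m\preceq CS_m$. The first-order condition for $b_m$ gives
$$\sum_ih_{im}\psi_m(\varepsilon_i-b_{im})v_i=\sum_ih_{im}a_{im}\bar v_{im}v_i\qquad(v\in\mathcal V_m).\tag{S4}$$
For $v\in\mathcal V_m$ we have $|v|_\infty\le\sqrt\ell\,\|v\|_m$. Combining this with $u^2\le2H(u)\max(1,|u|)$ yields
$$\|v\|_m\le\sqrt{2N_m(v)}+2\sqrt\ell\,N_m(v).\tag{S5}$$
If $v=X_m\Theta$, Assumption 2 also gives
$$\sum_{i>n}h_{im}|x_{im}^T\Theta|\le s\sqrt\ell\,\|v\|_m.\tag{S6}$$

LEMMA 3: *There is a constant $\Lambda$ such that, with high probability, for all $m$,*
$$|\bar v_m|_\infty\le C\delta,\qquad \|\bar v_m\|_m^2\le Cd_m,\qquad u_m\in\mathcal U_m=\{u\in\mathcal V_m:\Phi_m(u)\le\Lambda\eta^2d_m\},$$
*where $\Phi_m(u)=\sum_ih_{im}H_{\eta^4}(u_i)+\eta N_m(u)$. In particular, $N_m(u_m)\le C\eta d_m$ and $N_m(\widehat v_m)\le Cd_m$.*

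*Proof.* The bounds on $\bar v_m$ follow as in Lemma 1(a), because $A_m\succeq cS_m$. Fix $m$ and omit it from the notation, so that weights, norms and losses are those of candidate $m$. Use (S3) with shifts $b_{im}$ and $\tau=\eta^4$.

We choose $\Lambda$ first, and then $\eta_0$ so small that $\Lambda\eta\le1$ and $|\bar v|_\infty\le\tau/2$. The constants in this proof do not depend on $\Lambda$. For $u\in\mathcal U$ we have $N(u)\le\Lambda\eta d\le d$, and hence $N(\bar v+u)\le Cd$.

Let $G(v)$, $v\in\mathcal V$, be the GM objective at the fit $\mu+b+v$. Since $|\bar v_i|\le\tau/2$,
$$\varphi_{2i}(\bar v_i)=0,\qquad \varphi_{2i}(\bar v_i+u_i)\ge\varphi_{2i}(u_i/2)\ge\eta\,\varphi_{2i}(u_i/2).$$
Therefore (S3), (S4) and (S6) give
$$\begin{aligned}G(\bar v+u)-G(\bar v)\ge{}&\sum_ih_i\{\bar\varphi_{1i}(\bar v_i+u_i)-\bar\varphi_{1i}(\bar v_i)-a_i\bar v_iu_i+\eta\bar\varphi_{2i}(u_i/2)\}\\&+Z_1(\bar v+u)-Z_1(\bar v)+\eta Z_2(u/2)-s\sqrt\ell\,\|u\|.\end{aligned}\tag{S7}$$

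*The first sum.* Replace $a_i\bar v_i$ by $\bar\varphi_{1i}'(\bar v_i)$. These differ by at most $C\bar v_i^2$. Separating $|u_i|\le\tau$ from $|u_i|>\tau$ shows that the total change is at most
$$C\tau\Big\{\|\bar v\|^2+\sum_ih_iH_\tau(u_i)\Big\}\le C\eta^2d .$$
After the replacement every summand is nonnegative, by convexity. For $i\in I_m$, the curvature condition bounds the summand below by
$$c_0h_i\big[H_{\tau/2}(u_i)+\eta H_{1/2}\{(|u_i|/2-\tau)_+\}\big]\ge ch_i\{H_\tau(u_i)+\eta H(u_i)\}.$$
The last inequality follows by treating $|u_i|\le4\tau$ and $|u_i|>4\tau$ separately. Assumption 3(1) applies also to $H_\tau(u)=\tau^2H(u/\tau)$. So the first sum is at least $c\Phi(u)-C\eta^2d$.

*The random terms.* Apply Lemmas 2 and 1(a), with $\sigma=C\eta^2$ for $Z_1$. With high probability, simultaneously over the candidates,
$$\sup_{v\in\mathcal V:N(v)\le Cd}|Z_1(v)|\le C\eta^2d,\qquad \sup_{u\in\mathcal U}|Z_2(u/2)|\le C(\sqrt\Lambda\,\eta+\Lambda\eta^3)d .$$

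*The contamination term.* By (S5), $s^2\ell\le\eta^3d$ and $s\ell\le\eta^2$,
$$s\sqrt\ell\,\|u\|\le(\sqrt{2\Lambda}+2\Lambda\eta)\eta^2d\qquad(u\in\mathcal U).$$

On the boundary $\Phi(u)=\Lambda\eta^2d$, the right side of (S7) is thus at least
$$\eta^2d\{c\Lambda-C(1+\sqrt\Lambda+\Lambda\eta)\}.$$
This is positive for large $\Lambda$, since $\Lambda\eta\le1$. As $G$ is convex, all its minimizers lie in $\bar v+\mathcal U$. ∎

### S2 Proof of Theorem 1

Write $\bar v(w)$, $u(w)$ and $\widehat v(w)$ for the $w$-averages of these vectors, and put
$$z(w)=b(w)+u(w),\qquad e(w)=\widehat\mu(w)-\mu=z(w)+\bar v(w),$$
$$E(w)=\eta\|b(w)\|^2+\eta d(w)+\Delta .$$

*Step 1: a uniform bound.* Let $Z$ and $\zeta$ be as in Lemma 2. Let $\mathcal T_m\subset\mathcal V_m$ be bounded sets for which $Y_m=\sup_{v\in\mathcal T_m}|\langle\zeta,v\rangle|$ satisfies $\|Y_m\|_{L^{t_m}}\le C\eta d_m$. We claim that, with high probability,
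$$\Big|Z\Big\{b(w)+\sum_mw_mv_m\Big\}\Big|\le CE(w)\qquad\text{for all }w\in\mathcal W,\ v_m\in\mathcal T_m .\tag{S8}$$

By Lemma 1(b), $Y_0=\sup_w\{\langle\zeta,b(w)\rangle-\eta\|b(w)\|^2\}_+$ satisfies $\|Y_0\|_{L^t}\le Cr/\eta\le C\Delta$. For $Y\ge0$ with $\|Y\|_{L^p}\le a$, we have $\mathrm E(Y-e^2a)_+\le e^2ae^{-2p}$. Hence, for a large constant $C'$,
$$\mathrm E(Y_0-C'\Delta)_++\sum_m\mathrm E(Y_m-C'\eta d_m)_+\le Ce^{-2t}\Big(\Delta+\sum_m\frac{\eta d_m}{k_m^2}\Big)\le C\Delta e^{-t}.$$
Apply Lemma 2 with $p=1$ and offset $a=\eta\|b(w)\|^2+C'\{\eta d(w)+\Delta\}$. Markov's inequality at level $\Delta$ then gives (S8).

*Step 2: the regular observations.* Work on the event of Lemma 3. Use (S3) for the loss $\rho$, with zero shifts and $\tau=\eta^2$. Since $\mathrm E\psi(\varepsilon_i)=0$,
$$\sum_ih_i[\rho\{\widehat\varepsilon_i(w)\}-\rho(\varepsilon_i)]=L_n(w)-\langle\psi(\varepsilon),e(w)\rangle+Z_1\{e(w)\}+Z_2\{e(w)\}.$$

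Apply (S8) to $\varphi_{1i}$ with $\mathcal T_m=\{v\in\mathcal V_m:N_m(v)\le Cd_m\}$. Its hypothesis follows from Lemma 1(a) with $\sigma=C\eta$. Thus $|Z_1\{e(w)\}|\le CE(w)$.

Apply (S8) also to $u\mapsto\varphi_{2i}(u)-u\psi(\varepsilon_i)$ with $\mathcal T_m=\mathcal U_m$. Its hypothesis follows from Lemma 1(a) with $D=\Lambda\eta^2d_m$ and $\tau=\eta^4$. Thus
$$|Z_2\{z(w)\}-\langle\psi(\varepsilon),z(w)\rangle|\le CE(w).$$

We have $|\bar v(w)|_\infty\le C\eta^5\le\eta^2/2$. So $\varphi_{2i}\{e_i(w)\}-\varphi_{2i}\{z_i(w)\}$ vanishes unless $|z_i(w)|>\eta^2/2$, and it is always at most $C\eta^5$ in absolute value. The same is true of $\bar\varphi_{2i}$. Since $1(|z|>\eta^2/2)\le8H(z)/\eta^4$,
$$|Z_2\{e(w)\}-Z_2\{z(w)\}|\le C\eta N\{z(w)\}\le CE(w).$$

The remaining term is $\langle\psi(\varepsilon),\bar v(w)\rangle$. Each $\langle\psi(\varepsilon),\bar v_m\rangle$ is a bilinear form with mean $p_m$. Its matrix $\mathrm{diag}(h_i)\Pi_m$ has rank at most $k_m$ and bounded operator norm. By Lemma 1(c), with high probability it lies within $C(\sqrt{k_mt}+t)\le C\eta d_m$ of $p_m$, for all $m$.

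Finally, Assumption 3(2) and the convexity of $N$ give
$$\|b(w)\|^2\le2B[N\{e(w)\}+N\{\widehat v(w)\}]\le C\{L_n(w)+d(w)\}.$$
Hence $E(w)\le C[\eta\{L_n(w)+k(w)\}+\Delta]$. This proves (1) when $s=0$.

*Step 3: the contaminating observations.* Let $w^\dagger$ minimize $L_n$, and put
$$Z_n=\sum_ih_i\rho(\varepsilon_i)+\sum_{i>n}h_i\rho\{\widehat\varepsilon_i(w^\dagger)\}.$$
The vector $v=e(w)-e(w^\dagger)$ belongs to $\mathcal V_M$, and $N(v)\le CL_n(w)$. By (S5) and (S6) for model $M$, the contaminating losses at $w$ and $w^\dagger$ differ in total by at most
$$s\sqrt{2\ell N(v)}+2s\ell N(v)\le C\{\eta L_n(w)+\Delta\}.\qquad∎$$

### S3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We show that, with high probability,
$$|\widehat p_m(w)-p_m|\le Cg[d_m+N\{e(w)\}]\qquad\text{for all }m,w.\tag{S9}$$
Fix $m$, and change coordinates so that $S_m=I$. Then $|x_{im}|^2=\ell_{im}$. Recall that $\sqrt\ell\le g^4$.

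The function $\widetilde\psi_m$ is bounded by one and is $g^{-1}$-Lipschitz. The function $K_m$ takes values in $[0,g^{-1}]$ and is $g^{-2}$-Lipschitz. For every $b$, Assumption 1 gives
$$|\mathrm EK_m(\varepsilon_i-b)-R_{im}''(b)|\le Cg,\qquad \mathrm E|\widetilde\psi_m(\varepsilon_i-b)-\psi_m(\varepsilon_i-b)|\le Cg .$$
The same statements hold for $m=0$. By the Cauchy–Schwarz inequality, for every $v\in\mathbb R^n$,
$$\sum_ih_{im}\ell_{im}\min(1,|v_i|)\le\sqrt{2\ell k_mN_m(v)},\qquad \sum_ih_ih_{im}\ell_{im}\min(1,|v_i|)\le\sqrt{2\ell k_mN(v)}.\tag{S10}$$

Let $\widetilde A=\sum_ih_{im}\{\mathrm EK_m(\varepsilon_i-b_{im})+g\}x_{im}x_{im}^T$. Then $|\widetilde A-A_m|_{op}\le Cg$. For small $\eta_0$, this gives $\widetilde A\succeq cI$ and $|\widetilde A^{-1}-A_m^{-1}|_*\le Cgk_m$. The difference $\widehat A_m-\widetilde A$ has three parts.

- Replacing $\widehat\varepsilon_{im}$ by $\varepsilon_i-b_{im}$ costs at most $Cg^{-2}\sqrt\ell\,d_m\le Cg^2d_m$ in nuclear norm, by (S10) and Lemma 3.
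- The centred part is $g^{-1}\sum_ih_{im}\zeta_ix_{im}x_{im}^T$ with bounded $\zeta_i$. The linear map $\zeta\mapsto\sum_ih_{im}\zeta_ix_{im}x_{im}^T$ has Frobenius norm at most $\sqrt{\ell k_m}$. Its operator norm is at most $\sqrt\ell$, because $\sum_ih_{im}^2(x_{im}^TFx_{im})^2\le\ell|F|_F^2$ for every matrix $F$. By (S1), this part has nuclear norm at most $Cg^3d_m$ with high probability.
- The contaminating observations contribute at most $2s\ell/g\le2g^3s\sqrt\ell\le Cg^3d_m$.

Since $\widehat A_m\succeq gI$, the identity $\widehat A_m^{-1}-\widetilde A^{-1}=\widehat A_m^{-1}(\widetilde A-\widehat A_m)\widetilde A^{-1}$ gives $|\widehat A_m^{-1}-A_m^{-1}|_*\le Cgd_m$. Consequently,
$$\sum_{i\le n}|\widehat q_{im}-q_{im}|\le Cgd_m,\qquad \sum_{i>n}\widehat q_{im}\le s\ell/g\le Cgd_m .$$

Now $q_{im}\le Ch_ih_{im}\ell_{im}$. By (S10), replacing $\widehat\varepsilon_{im}$ by $\varepsilon_i-b_{im}$, and $\widehat\varepsilon_i(w)$ by $\varepsilon_i$, costs at most $Cg^3[d_m+N\{e(w)\}]$. The resulting sum is
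$$\sum_iq_{im}\widetilde\psi_m(\varepsilon_i-b_{im})\widetilde\psi_0(\varepsilon_i).$$
By (S1), it lies within $C\sqrt{t\ell k_m}\le Cgd_m$ of its mean with high probability. Its mean lies within $Cgk_m$ of $p_m$. This proves (S9), and hence the feasible version of (1).

To obtain (2), insert that bound on both sides of $\widehat C_n(\widehat w)+\gamma k(\widehat w)\le\widehat C_n(w)+\gamma k(w)$, and use $k(\widehat w)\le\bar k$. ∎

*Proof of Theorem 3.* Take $t=x_n\log(eM)$ with $x_n\ge1$. Then $\delta(t)\le\sqrt{x_n}\,\delta_n$ and $r(t)\le x_nr_n$.

For (a), let $x_n\to\infty$ and $\eta\to0$ slowly enough that Theorem 2 applies and $\Delta=o(\xi_n)$. Then (2) gives (3).

For (b), the identity $\sum_ih_{im}\ell_{im}=k_m$ gives $\bar k\le n\ell$ and $\ell\ge1/n$. Hence $\bar k$, $\log(eM)\le n\delta_n^2$ and $s^2\ell\le n(s\ell)^2$ are all $o(n)$. So is $r_n$. Choose $x_n$ and $\eta$ as before, now with $\Delta=o(n)$. With probability tending to one, (2) gives $L_n(\widehat w)\le\{1+o(1)\}\inf_wL_n(w)+o(n)$. ∎

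### S4 Proof of Theorem 4 and verification of Remark 2

Take $\eta=\eta_n$. Let $t/\log(eM)\to\infty$ slowly enough that Theorem 2 applies and $\Delta=o(\xi_n^*)$. Put $\langle u,v\rangle_a=\sum_ih_iR_i''(0)u_iv_i$ and
$$V(w)=\mathrm E\|\bar v(w)\|_a^2,\qquad Q(w)=\mathcal L\{b(w)\}+V(w)/2 .$$
We use the tail sums $\lambda_j=\sum_{m:k_m\ge j}w_m$, which are standard in nested least squares averaging. Put
$$\widetilde k(w)=\sum_{m,m'}w_mw_{m'}\min(k_m,k_{m'})=\sum_{j=1}^{k_M}\lambda_j^2 .$$

Two facts will be needed. First, $R_i\ge0$ and $R_i''\le C$ imply $R_i'^2\le CR_i$, so $\sqrt{\mathcal L}$ is Lipschitz for $\|\cdot\|$. Second, $R_{im}'(0)=0$, the minimality of $b_m$ and Assumption 3(2) give
$$\|b_m\|\le C\,\mathrm{dist}(\mu,\mathcal V_m).\tag{S11}$$

*Step 1: $V(w)\asymp\widetilde k(w)$.* The matrices $\Pi_m$ have bounded operator norm, because the weights are bounded below. So $\langle\bar v_m,\bar v_{m'}\rangle_a$ is a bilinear form whose matrix has bounded operator norm and rank at most $\min(k_m,k_{m'})$. Hence
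$$|\mathrm E\langle\bar v_m,\bar v_{m'}\rangle_a|\le C\min(k_m,k_{m'}),\tag{S12}$$
which gives the upper bound.

For the lower bound, the scores $-f_i'(\varepsilon_i)/f_i(\varepsilon_i)$ are independent and centred, with variances at most $B$. Integration by parts shows that the $i$th score has covariance $a_{im}$ with $\chi_{im}$. Bessel's inequality therefore gives
$$V(w)\ge c|J|_F^2,\qquad J=\sum_mw_m\Pi_m\mathrm{diag}(a_{im}).$$
Each $\Pi_m\mathrm{diag}(a_{im})$ has range $\mathcal V_m$ and acts as the identity on it. In an orthonormal basis adapted to the nested spaces, the first $k_M$ diagonal entries of $J$ are thus $\lambda_1,\dots,\lambda_{k_M}$. So $|J|_F^2\ge\widetilde k(w)$. We conclude that
$$Q(w)\asymp\|b(w)\|^2+\widetilde k(w)\ge1 .$$

*Step 2: large models can be discarded.* Let $w^*$ minimize $Q$, with value $Q^*$, and let $\lambda_j$ be its tail sums. Fix a large $\Lambda$ and put $\epsilon=(\log\Lambda)^{-1/2}$. Since $\sum_j\lambda_j^2\le CQ^*$, some integer $j_0\in[Q^*,\Lambda Q^*]$ satisfies
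$$j_0\lambda_{j_0+1}^2\le C\epsilon^2Q^* .$$
Put $\lambda=\lambda_{j_0+1}\le C\epsilon$. Let $w'$ be $w^*$ restricted to $\{m:k_m\le j_0\}$ and renormalized. Then $k(w')\le\Lambda Q^*$.

By (S12), the covariance between the retained and discarded parts of $\bar v(w^*)$ is at most
$$C\lambda\sum_{j\le j_0}\lambda_j\le C\lambda\{j_0\widetilde k(w^*)\}^{1/2}\le C\epsilon Q^*$$
in absolute value. Thus $(1-\lambda)^2V(w')\le V(w^*)+C\epsilon Q^*$.

Let $m_0$ be the last retained model. Since $\mu+b(w')\in\mathcal V_{m_0}$, (S11) gives, for every discarded $m$,
$$\|b_m\|\le C\,\mathrm{dist}(\mu,\mathcal V_{m_0})\le C\|b(w')\| .$$
So $\|b(w^*)-b(w')\|\le C\epsilon\|b(w')\|$. For large $\Lambda$ it follows that $\|b(w')\|^2\le CQ^*$ and
$$Q(w')\le(1+C\epsilon)Q^*,\qquad k(w')\le\Lambda Q^*.\tag{S13}$$
Taking $\Lambda$ to be a large constant also gives $\xi_n^*\le\mathrm{dist}(\mu,\mathcal V_{m_0})^2+k_{m_0}\le CQ^*$. The reverse bound $Q^*\le C\xi_n^*$ follows from (S11) at the vertices of $\mathcal W$.

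*Step 3: $Q$ approximates $L_n$ uniformly.* All bounds in this step hold for all $w$ with high probability. We have $N(u_m)\le C(\eta k_m+\Delta)$, which is eventually at most $k_M+\xi_n^*$. Assumption 4(3) gives $\|u_m\|\le C(\sqrt{\eta k_m}+\sqrt\Delta)$. Moreover,
$$\sum_mw_m\sqrt{k_m}\le\sum_j\lambda_j/\sqrt j\le\{\widetilde k(w)\log(ek_M)\}^{1/2}.$$
Hence $\|u(w)\|^2\le o(1)Q(w)+C\Delta$.

Write $b=b(w)$ and $\bar v=\bar v(w)$. Since $R_i''$ is Lipschitz and $|\bar v|_\infty\le C\delta$,
$$\big|\mathcal L(b+\bar v)-\mathcal L(b)-\langle b,\bar v\rangle_a-\tfrac12\|\bar v\|_a^2\big|\le C\delta(\|b\|^2+\|\bar v\|^2).$$
Lemma 1(b), applied to each model, and Lemma 1(c), applied to each pair of models, give
$$|\langle b,\bar v\rangle_a|\le C(\sqrt r\,\|b\|+r),\qquad \big|\|\bar v\|_a^2-V(w)\big|\le C\big[\{t\widetilde k(w)\}^{1/2}+t\big].$$
Now $r\le\Delta=o(Q^*)$ and $\sqrt{\mathcal L}$ is Lipschitz. Therefore
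$$\sup_{w\in\mathcal W}|L_n(w)/Q(w)-1|=o_p(1).\tag{S14}$$
This proves the claim about the order of $\inf_wL_n(w)$.

*Step 4.* Eventually $\gamma\ge C\eta$. Use $w'$ as the comparator in (2). By (S13) and (S14), $L_n(\widehat w)\le\{1+C\epsilon+o_p(1)\}Q^*$ for each fixed large $\Lambda$. Letting $\Lambda\to\infty$ proves (3). ∎

*Verification of Remark 2.* The following statements hold with probability tending to one over the design. Standard Gaussian bounds show that all regular weights equal one and that $S_m\succeq nI/2$. Thus Assumption 2 holds with the stated $\ell$. They also give $|\mu|^2=O(n)$ and $\mathrm{dist}(\mu,\mathcal V_m)^2\asymp nk_m^{-2\alpha}$, uniformly in $m$.

The span of $\mu$ and $\mathcal V_M$ is a uniformly distributed subspace of dimension at most $n/2$. By Kashin's (1977) theorem, $\sum_i|v_i|\ge c_1\sqrt n\,|v|$ on this subspace, for an absolute constant $c_1\in(0,1]$. If a set $I$ omits at most $c_1^2n/4$ indices, then $\sum_{i\in I}|v_i|\ge c_1\sqrt n\,|v|/2$. The convexity of $H$ and the concavity of $H(\sqrt{\cdot})$ give
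$$\sum_{i\in I}H(v_i)\ge nH\Big(\frac{c_1|v|}{2\sqrt n}\Big)\ge\frac{c_1^2}4\,nH\Big(\frac{|v|}{\sqrt n}\Big)\ge\frac{c_1^2}4N(v).$$

The minimality of $b_m$ gives $N(b_m)=O(n)$, so the display yields $|b_m|^2=O(n)$. For large $B$, the set $I_m$ therefore omits at most $c_1^2n/4$ indices, which proves Assumption 3(1). The display also shows that $N(v)\asymp|v|^2$ on the subspace whenever $N(v)=O(n)$. This proves Assumptions 3(2) and 4(3).

Finally, $\xi_n^*$ is at least of order $n^{1/(2\alpha+1)}$, and has this order when $\bar k\ge n^{1/(2\alpha+1)}$. In the definition of $r_n$, take $T$ of order $nj^{-2\alpha}$ with $j=(n\log n)^{1/(2\alpha+2)}$. By (S11), $r_n=O(j)$. Theorem 4 applies with $\eta_n=(\log n)^{-2}$. ∎

### S5 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Fix an integer $J\ge2$, and let $n=Jk^2$ with $k$ even and tending to infinity. Form $k$ small groups of size $k$ and one large group containing the remaining observations. Model 1 has only an intercept. Model 2 has the $k+1$ group indicators. Both use Huber's function, rescaled to be 1-Lipschitz. Rescaling does not affect MA$_H$.

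The weights of WYZZ are $h_{im}=\min[1,\ 1.5k_m/\{nH_{ii}^{(m)}\}]$, where $H^{(m)}$ is the hat matrix, and $h_i=h_{i2}$. Thus $h_{i1}=1$. The weight $h_{i2}$ equals one in the large group and tends to $h_*=1.5/J$ in the small groups. Put
$$a=R_i''(0),\qquad \nu=\frac{\mathrm E\psi(\varepsilon_i)^2}{a^2},\qquad \kappa=\frac{J-1+h_*^2}{h_*(J-1+h_*)},\qquad \beta^2=(\kappa-1)\nu .$$
Then $\kappa>1$, and $\kappa\to\infty$ as $J\to\infty$.

Let $\mu_i=\beta/\sqrt k$ in half of the small groups, $\mu_i=-\beta/\sqrt k$ in the other half, and $\mu_i=0$ in the large group. By symmetry $b_1=-\mu$, and clearly $b_2=0$. We have $\ell\asymp1/k$, $\xi_n^*\asymp k$ and $r_n=O(1)$. So Theorem 4 applies with $\eta_n=(\log n)^{-2}$.

Let $w$ now denote the weight of model 2. Computing $Q$ group by group and using (S14) gives, uniformly in $w$,
$$\frac{L_n(w)}{ah_*k/2}=\beta^2(1-w)^2+\nu w^2+o_p(1).\tag{S15}$$
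Similarly, $p_1=O(1)$ and $p_2=a\nu h_*k+o(k)$.

The penalty of MA$_H$ is $\widehat C_\rho(1+wk)$, where
$$\widehat C_\rho=\frac{\sum_ih_i^2\psi(\widehat\varepsilon_{i2})^2}{\sum_ih_i\psi'(\widehat\varepsilon_{i2})}.$$
Lemma 3 gives $N(\widehat v_2)=o_p(n)$, so $\widehat C_\rho\to a\nu\kappa h_*$ in probability by the law of large numbers.

Divide the MA$_H$ criterion by $ah_*k/2$. By Theorem 1 and (S15), up to a term free of $w$, it converges uniformly in probability to
$$\beta^2(1-w)^2+\nu w^2+2(\kappa-1)\nu w=\beta^2+(\beta^2+\nu)w^2 .$$
Hence its minimizer tends to zero, where the limit in (S15) equals $\beta^2$. The minimum of that limit is $\beta^2\nu/(\beta^2+\nu)=\beta^2/\kappa$. The ratio therefore tends to $\kappa$. ∎

*Proof of Theorem 6.* Divide the observations into groups of size $q$. Model 1 has only an intercept, and model 2 has the group indicators. Let $y_i=U_i+Z_i$, where the $U_i$ are random signs, the $Z_i$ are standard normal, and all are independent. The same data admit two descriptions:

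- (A) $\mu=0$ and $\varepsilon=U+Z$;
- (B) $\mu=U$ and $\varepsilon=Z$, conditionally on $U$.

In both, the biases are bounded by two and Assumptions 1–3 hold. The fit of model 1 tends to zero in probability.

Let $T$ be the median of the first group, and let $w$ be the weight of model 2. Write $R_A$ and $R_B$ for $R_i$ under the two descriptions. By the law of large numbers and the Lipschitz property, $L_n(w)/n$ converges uniformly in probability to
$$l_A(w)=\mathrm ER_A(wT)\qquad\text{and}\qquad l_B(w)=\mathrm ER_B(wT-U_1),$$
respectively. The unique minimizer of $l_A$ is zero. On the other hand,
$$l_B'(0)=-R_B'(1)\,\mathrm E(TU_1)<0,$$
because the median is nondecreasing in $y_1$, and changes with positive probability when $U_1$ is flipped. So the two functions have no common minimizer. By compactness, $\max\{l_A-\min l_A,\ l_B-\min l_B\}$ is bounded away from zero on $[0,1]$.

In both descriptions, $\mathrm{FPE}_n(w)/n$ converges to a bounded positive function. Hence there is $c_q>0$ such that, with probability tending to one, every $w$ has FPE ratio above $1+c_q$ in at least one description. The two failure probabilities of $\widetilde w$ thus sum to at least $1-o(1)$. The probability in (B) is an average over $\mu\in\{-1,1\}^n$, and is at most the corresponding supremum. ∎

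## REFERENCES

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Burman, P. and Nolan, D. (1995). A general Akaike-type criterion for model selection in robust regression. *Biometrika* **82**, 877–886.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* **75**, 1175–1189.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* **41**, 334–351.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Annals of Probability* **33**, 1060–1077.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*.

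Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics* **188**, 40–58.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Annals of Statistics* **17**, 382–400.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J., Li, Y., and Yang, Y. (2025). On optimality of Mallows model averaging. *Journal of the American Statistical Association*; arXiv:2309.13239.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press.

Ronchetti, E. and Staudte, R. G. (1994). A robust version of Mallows' $C_p$. *Journal of the American Statistical Association* **89**, 550–559.

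Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

Takeuchi, K. (1976). Distribution of informational statistics and a criterion of model fitting (in Japanese). *Suri Kagaku* **153**, 12–18.

Wang, M., You, K., Zhu, L., and Zou, G. (2024). Robust model averaging approach by Mallows-type criterion. *Biometrics* **80**(4).

You, K., Wang, M., and Zou, G. (in press). Robust jackknife model averaging. *Statistica Sinica*, doi:10.5705/ss.202025.0057.

Yu, D., Li, W., and Zhang, X. (2026). Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

Yu, D., Zhang, X., and Liang, H. (2024). Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.
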